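# CONTAMINATION SENSITIVITY OF PROJECTION MEDIANS BASED ON ARBITRARY UNIVARIATE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A projection median in $\mathbb R^d$, $d\ge2$, is built from a univariate location functional and a univariate scale functional. With the median and the MAD, its contamination sensitivity is twice the general lower bound at spherical unimodal models and grows like $\sqrt d$ at independent Cauchy marginals. We ask whether another pair can remove these losses. The location functional may be any equivariant one, and the scale functional any that is continuous under contamination. At every normal scale mixture whose scale is bounded away from zero and infinity, the best attainable sensitivity is strictly between one and two times the lower bound. The supremum of this ratio over such models is exactly two. The median is therefore a minimax choice, although it can be improved at each single model, the normal included. The lower bounds come from contaminations under which every projection is exactly symmetric, about centers that no single point fits. At independent symmetric $\alpha$-stable marginals, $0<\alpha<2$, every fixed pair whose location functional has finite sensitivity gives the order $d^{1/\max(\alpha,1)-1/2}$.

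*AMS 2000 subject classifications.* Primary 62G35; secondary 62H12.

*Key words and phrases.* Projection median, maximum bias, contamination sensitivity, minimax bias, redescending score, stable distribution.

**1. Introduction.** The projection median [Tyler (1994), Zuo (2003)] estimates the location $\mu$ and the scale $\sigma$ of every one-dimensional projection of a distribution, and returns the point that agrees best with all these estimates. Its bias is well understood when $\mu$ is the median (Med) and $\sigma$ is the median absolute deviation (MAD). Adrover and Yohai (2002) found the maximum bias at spherical models. Zuo, Cui and Young (2004) (ZCY04) extended the result to a wide class of nonspherical models.

These results reveal two losses. At a spherical unimodal model with marginal density $h$, the contamination sensitivity is $1/h(0)$. This is twice the lower bound $1/(2h(0))$ for translation equivariant estimators [Huber (1964), He and Simpson (1993)]. At independent $\alpha$-stable marginals with $1\le\alpha<2$, the sensitivity grows like $d^{1/\alpha-1/2}$. A similar factor two appears in projection regression [Maronna and Yohai (1993)]. The half-space median has the factor two as well, and the rate $\sqrt d$ at Cauchy marginals [Chen and Tyler (2002)].

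For a general pair $(\mu,\sigma)$, ZCY04 give upper bounds only. At spherical models these amount to twice the sensitivity of $\mu$, which is smallest for the median. An upper bound cannot show that the median is the right choice, however, and the pair is at the statistician's disposal. Are the two losses due to (Med, MAD), or to the projection method itself?

In this article we optimize over all equivariant $\mu$, with no smoothness or monotonicity requirement, and over all $\sigma$ that are continuous under contamination. For $d\ge2$ and normal scale mixtures with scale bounded away from $0$ and $\infty$, we show that (a) at every model, all projection medians stay a fixed distance above the lower bound, (b) at some models, all of them are arbitrarily close to twice the lower bound or worse, so that (Med, MAD) minimizes the worst ratio to that bound, and (c) at any given model, a suitable nonmonotone score does strictly better than the median. For stable marginals we show that (d) no fixed pair in which $\mu$ has finite sensitivity changes the order of growth in $d$. To our knowledge, no lower bound for the whole class was previously available beyond the bound for all estimators.

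Parts (a) and (b) rest on one construction. An equivariant $\mu$ has no freedom at a symmetric distribution, where it must return the center. We contaminate the model so that *every* projection is symmetric, about a prescribed center that is *nonlinear* in the direction. All choices of $\mu$ then report the same values, and the projection median overshoots when it fits a point to them. Nonlinear centers are known to occur among multivariate laws with Cauchy projections [Ferguson (1962); see also Samorodnitsky and Taqqu (1994), Chapter 2]. We show that they occur in every contamination neighborhood of the models above, and we find how much contamination they require to first order.

Section 2 fixes notation. Section 3 presents the construction and the resulting lower bound. Section 4 contains (a)–(c), and Section 5 contains (d). Section 6 summarizes the comparison and lists what remains open. Proofs and auxiliary lemmas are in the Appendix.

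**2. Definitions and notation.** Throughout, $d\ge2$, the letters $u$ and $v$ denote unit vectors, and $F_u$ is the distribution of $u'X$ when $X\sim F$. Write $F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G$. The *maximum bias* and the *contamination sensitivity* of a functional $T$ are
$$B(\varepsilon;T,F)=\sup_G\|T(F(\varepsilon,G))-T(F)\|,\qquad \gamma(T,F)=\limsup_{\varepsilon\to0+}B(\varepsilon;T,F)/\varepsilon .$$
All our lower bounds also hold with $\liminf$ in place of $\limsup$.

The univariate functionals are *equivariant* in the sense of ZCY04:
$$\mu(F_{sY+c})=s\mu(F_Y)+c,\qquad \sigma(F_{sY+c})=|s|\sigma(F_Y)\qquad(s,c\in\mathbb R).$$
Taking $s=-1$ shows that $\mu$ returns the center of any symmetric distribution. An equivariant pair $(\mu,\sigma)$ is *admissible* at a univariate distribution $H$ if
$$0<\sigma(H)<\infty,\qquad \sup_G|\sigma(H(\varepsilon,G))-\sigma(H)|\to0\quad\text{as }\varepsilon\to0. \tag{2.1}$$
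Nothing further is asked of $\mu$. The MAD satisfies (2.1) at all models considered here.

The *outlyingness* of $x$ is
$$\mathcal O(x,Q)=\sup_u\frac{|u'x-\mu(Q_u)|}{\sigma(Q_u)}.$$
A *projection median* $\mathrm{PM}_{\mu,\sigma}(Q)$ is a minimizer of $\mathcal O(\cdot,Q)$. Our results hold for any choice among the minimizers. We put $B=\infty$ if the outlyingness is undefined, or has no finite minimum, at some $F(\varepsilon,G)$.

Let $\mathcal N_d$ be the class of distributions of $X=VN$, where $N\sim N_d(0,I)$ and $V$ is independent of $N$ with values in a compact subinterval of $(0,\infty)$. For $F\in\mathcal N_d$, let $f$ be the density, let $H$ be the common distribution of the projections, and let $h$ be the density of $H$. Put
$$b=b(F)=\frac1{2h(0)}.$$
This number is both $\gamma(\mathrm{Med},H)$ and the lower bound mentioned in Section 1. Our main object is
$$\rho(F)=\inf_{(\mu,\sigma)}\gamma(\mathrm{PM}_{\mu,\sigma},F)/b(F),$$
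where the infimum is over pairs admissible at $H$. The pair may thus be tailored to $F$. The known results give $1\le\rho(F)\le2$. By affine equivariance, everything carries over to the corresponding elliptical models when bias is measured in the Mahalanobis norm.

**3. Contaminations with symmetric projections.** Let $\mathcal M$ be the space of odd $C^\infty$ functions on the unit sphere. Extend $m\in\mathcal M$ to $\mathbb R^d$ by $m(tu)=t\,m(u)$, $t\in\mathbb R$. With $\hat F(\xi)=\int e^{i\xi'x}dF(x)$, define $g_m$ by
$$\hat g_m(\xi)=i\,m(\xi)\hat F(\xi). \tag{3.1}$$
For $F\in\mathcal N_d$, Lemma A.2 shows that $g_m$ is a real, odd, integrable function. Restricting (3.1) to a line shows that the projection of $g_m$ on $u$ is $-m(u)h'$, an infinitesimal shift of $H$ by $m(u)$. In particular,
$$\int\operatorname{sign}(u'x)\,g_m(x)\,dx=2h(0)\,m(u). \tag{3.2}$$

**THEOREM 3.1.** *Let $F\in\mathcal N_d$ and $m\in\mathcal M$.*

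(i) *If $\|g_m\|_1<1$, then for all small $\varepsilon>0$ there is a distribution $G_\varepsilon$ such that, for every $u$, the projection of $F(\varepsilon,G_\varepsilon)$ on $u$ is symmetric about $\varepsilon m(u)$.*

(ii) *If $\|g_m\|_1>1$, then for all small $\varepsilon>0$ there is no such distribution.*

For $m(u)=u'\theta$, the condition in (i) reads $\|\theta\|<b$, and we recover the infinitesimal form of the classical two-point construction. For nonlinear $m$, the contamination cannot have a finite mean, since the means of its projections would be linear in $u$.

Let $\mathcal C(m)$ be the set of minimizers of
$$E_m(t)=\max_u|m(u)-u't|,\qquad t\in\mathbb R^d.$$
It is nonempty and compact.

**THEOREM 3.2.** *Let $F\in\mathcal N_d$ and $0\ne m\in\mathcal M$. For every pair admissible at $H$,*
$$\gamma(\mathrm{PM}_{\mu,\sigma},F)\ge\frac{\min\{\|t\|:t\in\mathcal C(m)\}}{\|g_m\|_1}.$$

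The right-hand side does not involve $(\mu,\sigma)$. The same contaminations serve for all pairs.

**4. The factor two.** Linear functions $m$ in Theorem 3.2 give the bound $b$. A cubic perturbation gives more.

**THEOREM 4.1.** *For every $F\in\mathcal N_d$, $\rho(F)>1$. For $F=N_d(0,I)$, $\rho(F)$ is bounded away from $1$ uniformly in $d\ge2$.*

Thus no sequence of projection medians approaches the lower bound, even when the model is known. The next theorem shows that at suitable models the gap is nearly the whole factor two.

**THEOREM 4.2.** *Let $F_L\in\mathcal N_d$ correspond to $V$ uniform on $[1,L]$. For each $d\ge2$,*
$$\lim_{L\to\infty}\rho(F_L)=2.$$

Each $F_L$ has a smooth, bounded, unimodal density and moments of all orders. The relevant feature is that $|h'(z)|\,dz$ is spread evenly over many scales. Projection only rescales a contamination placed along a ray. So one such contamination can imitate a shift of nearly the same size in almost all directions of a hemisphere.

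Since (Med, MAD) has ratio $2$ at every $F\in\mathcal N_d$ [ZCY04, Theorem 4.3(ii)], we obtain a counterpart for projection medians of Huber's minimax bias theorem.

**COROLLARY 4.3.** *Over the pairs admissible at the marginal of every $F\in\mathcal N_d$,*
$$\inf_{(\mu,\sigma)}\ \sup_{F\in\mathcal N_d}\frac{\gamma(\mathrm{PM}_{\mu,\sigma},F)}{b(F)}=\sup_{F\in\mathcal N_d}\rho(F)=2,$$
*and the infimum is attained by* (Med, MAD).

One might expect the median to be optimal at each model separately, as it is in one dimension. It is not.

**THEOREM 4.4.** *For every $F\in\mathcal N_d$ there is an equivariant $\mu$ such that*
$$\gamma(\mathrm{PM}_{\mu,\mathrm{MAD}},F)\le(2-c)\,b(F)$$
*for some $c>0$. Both $\mu$ and $c$ depend only on $H$, and not on $d$. In particular, $\rho(F)<2$.*

The functional, given in (A.4), is the median plus one step of a smooth score that vanishes near zero and far out. It differs from the median by at most a constant multiple of the MAD. The projection median therefore keeps the breakdown point $1/2$, by Theorem 4.1 of ZCY04. The univariate sensitivity of this $\mu$ is *larger* than that of the median, so a less robust univariate estimator yields a more robust multivariate one.

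**5. Stable marginals.** Now let $F$ have independent coordinates with a common symmetric $\alpha$-stable distribution $H$, $0<\alpha<2$. Then $u'X$ has the distribution of $a(u)Z$, where $Z\sim H$ and $a(u)=(\sum_j|u_j|^\alpha)^{1/\alpha}$. Define
$$K=\{x:u'x\le a(u)\text{ for all }u\},\qquad R=\max_{x\in K}\|x\|.$$
For $\alpha\ge1$, $K$ is the unit ball of the norm dual to $\ell_\alpha$. For $\alpha<1$ it is the cube $[-1,1]^d$, since $a(u)\ge\sum_j|u_j|$ with equality on the axes. Hence
$$R=d^{\,1/\max(\alpha,1)-1/2}.$$

**THEOREM 5.1.** *Let $(\mu,\sigma)$ be admissible at $H$, with $\gamma_\mu=\gamma(\mu,H)<\infty$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $d\ge2$,*
$$\frac{R}{8C_\alpha\gamma_\mu}\le\gamma(\mathrm{PM}_{\mu,\sigma},F)\le2\gamma_\mu R.$$

The growth found in ZCY04 for (Med, MAD) and $\alpha\ge1$ is thus shared by every fixed pair of this kind. The case $\alpha<1$ is not covered by their exact formula. There the order stays at $\sqrt d$, although $\max_ua(u)=d^{1/\alpha-1/2}$.

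The growth is not inherent in the estimation problem. With $F$ known, consider a minimum distance functional in the sense of Donoho and Liu (1988), using total variation distance to the translates $F_\theta$ and minimizing to within a factor two. Its value $T$ at $F(\varepsilon,G)$ satisfies $\mathrm{TV}(F,F_T)\le3\varepsilon$. Moreover,
$$\mathrm{TV}(F,F_\theta)=\tfrac12E\Big|\sum_j\theta_j\,h'(X_j)/h(X_j)\Big|+o(\|\theta\|).$$
By Khintchine's inequality the expectation is at least $\|\theta\|$ times a constant free of $d$. The sensitivity of this functional is therefore bounded in $d$.

**6. Comparison and conclusion.**

6.1. *The choice of the pair.* Both losses belong to the projection method, in the precise senses of Corollary 4.3 and Theorem 5.1. The customary pair (Med, MAD) cannot be improved in the worst case over $\mathcal N_d$. At stable marginals, no other fixed pair with $\gamma_\mu<\infty$ has a better order in $d$.

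6.2. *What is not determined.* At the normal model we prove $1<\rho(F)<2$, uniformly in $d$, but we do not find $\rho(F)$. The margins given by the proofs of Theorems 4.1 and 4.4 are very small, and the functional in Theorem 4.4 is not proposed for practical use. The lower constant in Theorem 5.1 depends on $\mu$, so that theorem does not exclude gains from functionals whose own sensitivity grows with $d$. Our bounds on bias concern the limit $\varepsilon\to0$.

## APPENDIX

**Proofs and auxiliary lemmas.** Constants $C$ may change from line to line and never depend on $\varepsilon$ or on the contaminating distribution. Except in the proof of Theorem 4.4, $e$ is the first coordinate vector.

The first lemma is the argument behind the upper bounds of Adrover and Yohai (2002) and ZCY04, written in terms of $K$. It applies to any positive even function $a$, including $a\equiv1$.

**LEMMA A.1.** *Suppose that, for all $u$,*
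$$|\mu(Q_u)-u'\theta|\le\beta a(u),\qquad \sigma_-a(u)\le\sigma(Q_u)\le\sigma_+a(u),$$
*where $\sigma_->0$. Then $\mathrm{PM}_{\mu,\sigma}(Q)\in\theta+\beta(1+\sigma_+/\sigma_-)K$.*

PROOF. A minimizer $T$ has $\mathcal O(T,Q)\le\mathcal O(\theta,Q)\le\beta/\sigma_-$. Hence $u'T\le\mu(Q_u)+\beta\sigma(Q_u)/\sigma_-\le u'\theta+\beta(1+\sigma_+/\sigma_-)a(u)$ for all $u$. □

Put $w(x)=(1+\|x\|)^{-d-1}$. We use the elementary bounds $w*w\le Cw$ and $w(x-y)\le(1+\|y\|)^{d+1}w(x)$. The next lemma is a standard kernel estimate.

**LEMMA A.2.** *Let $k$ be smooth on $\mathbb R^d\setminus\{0\}$, with $k(0)=0$ and*
$$|\partial^\beta k(\xi)|\le D\|\xi\|^{1-|\beta|}e^{-\|\xi\|}\qquad\text{for }|\beta|\le d+2.$$
*Then $k=\hat g$ for a continuous function $g$ with $|g|\le C_dDw$.*

PROOF. Let $g$ be the inverse transform of $k$. Since $k$ is integrable, $g$ is continuous and $|g|\le C_dD$. By a smooth dyadic partition of unity, write $k=\sum_{j\in\mathbb Z}k_j$ with $k_j$ supported in $2^{j-1}\le\|\xi\|\le2^{j+1}$. Integrating by parts either $0$ or $d+2$ times bounds the inverse transform of $k_j$ by
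$$C_dD\,2^{j(d+1)}\min\{1,(2^j\|x\|)^{-d-2}\}.$$
The sum over $j$ is at most $C_dD\|x\|^{-d-1}$. Thus $g$ is integrable, and Fourier inversion gives $\hat g=k$. □

PROOF OF THEOREM 3.1. (i) Let $\varphi_\tau$ be the density of $N_d(0,\tau^2I)$. All derivatives of $\hat F$ and $\hat\varphi_\tau$ have Gaussian decay, and $|\partial^\beta m(\xi)|\le C\|\xi\|^{1-|\beta|}$. By the chain and product rules, Lemma A.2 applies to
$$m\hat F,\qquad \xi_jm\hat F,\qquad \frac{e^{i\varepsilon m}-1-i\varepsilon m}{\varepsilon^2}\,\hat F,\qquad \frac{e^{i\varepsilon m}-1}{\varepsilon}\,\hat\varphi_\tau, \tag{A.1}$$
with $D$ independent of $\varepsilon\in(0,1]$ for each fixed $\tau$. In particular, $g=g_m$ satisfies $|g|+\|\nabla g\|\le Cw$.

Since $\|g\|_1<1$, there is an $\eta>0$ for which $W_0=|g|+2\eta w$ is a probability density. It is even, and
$$|W_0(x-y)-W_0(x)|\le C\|y\|(1+\|y\|)^{d+1}w(x).$$
So $W=W_0*\varphi_\tau$ satisfies $|W-W_0|\le C\tau w$ for $\tau\le1$. Fix $\tau$ so small that
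$$W\ge|g|+\eta w. \tag{A.2}$$

Define
$$\hat q_\varepsilon=e^{i\varepsilon m}\{(1-\varepsilon)\hat F+\varepsilon\hat W\}. \tag{A.3}$$
Expanding the exponential gives $q_\varepsilon=(1-\varepsilon)f+\varepsilon(W+g)+r_\varepsilon$, where
$$\hat r_\varepsilon=-\varepsilon^2\hat g+(1-\varepsilon)(e^{i\varepsilon m}-1-i\varepsilon m)\hat F+\varepsilon(e^{i\varepsilon m}-1)\hat\varphi_\tau\hat W_0 .$$
By (A.1), $W_0\le Cw$ and $w*w\le Cw$, we have $|r_\varepsilon|\le C\varepsilon^2w$. The function $q_\varepsilon$ is real, because $\hat q_\varepsilon(-\xi)=\overline{\hat q_\varepsilon(\xi)}$, and it integrates to $\hat q_\varepsilon(0)=1$. By (A.2),
$$q_\varepsilon-(1-\varepsilon)f\ge(\eta\varepsilon-C\varepsilon^2)w\ge0$$
for small $\varepsilon$. Hence $q_\varepsilon$ is the density of some $F(\varepsilon,G_\varepsilon)$.

The factor in braces in (A.3) is real. The characteristic function $t\mapsto\hat q_\varepsilon(tu)$ of the projection on $u$ is therefore $e^{it\varepsilon m(u)}$ times a real function. This is the asserted symmetry.

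(ii) Suppose that such $G_\varepsilon$ exist along a sequence $\varepsilon\to0$. Then $e^{-i\varepsilon m}\{(1-\varepsilon)\hat F+\varepsilon\hat G_\varepsilon\}$ is real. Taking imaginary parts and dividing by $\varepsilon$ gives $\operatorname{Im}\hat G_\varepsilon\to m\hat F$ pointwise. By Parseval's identity and dominated convergence, $\int\phi\,dG_\varepsilon\to\int\phi g_m$ for every odd Schwartz function $\phi$. Taking the supremum over $|\phi|\le1$ gives $\|g_m\|_1\le1$. □

PROOF OF THEOREM 3.2. The bound is unchanged when $m$ is multiplied by a positive constant. It therefore suffices to show that $\|g_m\|_1<1$ implies $\liminf B(\varepsilon;\mathrm{PM}_{\mu,\sigma},F)/\varepsilon\ge\min_{t\in\mathcal C(m)}\|t\|$.

Let $Q=F(\varepsilon,G_\varepsilon)$ be as in Theorem 3.1. By symmetry, $\mu(Q_u)=\varepsilon m(u)$. Each $Q_u$ is an $\varepsilon$-contamination of $H$, so $\sigma(Q_u)\to\sigma(H)$ uniformly in $u$, by (2.1). Thus
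$$\mathcal O(\varepsilon t,Q)=(1+o(1))\,\varepsilon E_m(t)/\sigma(H)$$
uniformly in $t$. If $\varepsilon t_\varepsilon$ is a projection median of $Q$, then $E_m(t_\varepsilon)\le(1+o(1))\min E_m$. Hence $t_\varepsilon$ is bounded, and all its limit points lie in $\mathcal C(m)$. Since $\mathrm{PM}_{\mu,\sigma}(F)=0$, the result follows. □

PROOF OF THEOREM 4.1. Put $m_1(u)=u_1$, $m_3(u)=4u_1^3-3u_1$ and $m=m_1-\delta m_3$, where $\delta>0$. Since $|m_3|\le1$, we have $E_m(e)=\delta$.

Let $t\in\mathcal C(m)$. In the two directions $u=(1/2,\pm\sqrt3/2,0,\dots,0)'$ we have $m_3(u)=-1$. Averaging the inequality $m(u)-u't\le\delta$ over these directions gives $(1-t_1)/2+\delta\le\delta$. Hence $\|t\|\ge t_1\ge1$.

The function $g_{m_1}=-\partial f/\partial x_1$ has the sign of $x_1$ and is nonzero almost everywhere. By dominated convergence and (3.2), as $\delta\to0$,
$$\|g_m\|_1=\|g_{m_1}\|_1-\delta\int\operatorname{sign}(x_1)g_{m_3}(x)\,dx+o(\delta)=2h(0)\{1-\delta+o(\delta)\}.$$
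For small $\delta$, Theorem 3.2 gives $\rho(F)\ge2h(0)/\|g_m\|_1>1$.

For the normal model, carry out the construction in the first two coordinates and take its product with $N_{d-2}(0,I)$. The result is an $\varepsilon$-contamination of $N_d(0,I)$. Its projection on $u$ is symmetric about a center given by the homogeneous extension of the planar function, evaluated at $(u_1,u_2)$. For this center function we again have $E_m(e)=\delta$, and the same two directions give $t_1\ge1$. The proof of Theorem 3.2 therefore yields the planar bound in every dimension. □

**LEMMA A.3.** *Let $0<\delta<1/4$. Let $m(u)=\bar m(u_1)$, where $\bar m$ is odd and continuous, $0\le\bar m\le1$ on $[0,1]$ and $\bar m=1$ on $[\delta,1]$. Then $t_1\ge2/(1+\delta)$ for every $t\in\mathcal C(m)$.*

PROOF. The function $E_m$ is convex and invariant under $t\mapsto2t_1e-t$. So $t\in\mathcal C(m)$ implies $t_1e\in\mathcal C(m)$. We have $E_m(\lambda e)=\max\{E_+(\lambda),E_-(\lambda)\}$, where
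$$E_\pm(\lambda)=\max_{0\le s\le1}\pm(\bar m(s)-\lambda s).$$
If $\lambda<2/(1+\delta)$, then
$$E_-(\lambda)\le\max\{\lambda-1,\lambda\delta,0\}<1-\lambda\delta\le E_+(\lambda).$$
As $\bar m(0)=0$, the maximum defining $E_+(\lambda)$ is attained only at points bounded away from $0$. A small increase of $\lambda$ therefore decreases $E_m(\lambda e)$, and $\lambda e\notin\mathcal C(m)$. □

PROOF OF THEOREM 4.2. Lemma A.1 with $a\equiv1$, $\theta=0$ and (Med, MAD) gives $\rho(F_L)\le2$.

For the lower bound, fix $0<\delta<1/4$. Let $\kappa$ be a smooth probability density on the sphere that depends only on $\omega_1$ and is supported within an angle less than $\arcsin\delta$ of $e$. Put
$$m(u)=\int\operatorname{sign}(u'\omega)\,\kappa(\omega)\,d\omega .$$
A rotation of the integration variable moves the dependence on $u$ into $\kappa$, so $m\in\mathcal M$. Clearly $m$ depends only on $u_1$, satisfies $|m|\le1$, and equals $1$ when $u_1\ge\delta$. If $u_1\ge0$, pair $\omega$ with $\omega^*=2\omega_1e-\omega$. On the support of $\kappa$ we have $u'\omega+u'\omega^*\ge0$, whence $m(u)\ge0$. Thus Lemma A.3 applies. By Theorem 3.2, it remains to show that at $F_L$,
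$$\|g_m\|_1/(2h(0))\to1\qquad\text{as }L\to\infty.$$

Let $g^0$ be the function (3.1) for the standard normal model. In logarithmic polar coordinates, put
$$p(y,\omega)=e^{dy}g^0(e^y\omega),\qquad \bar p(\omega)=\int_{\mathbb R}p(y,\omega)\,dy .$$
Then $p$ is integrable, $\bar p$ is odd, and (3.2) gives
$$\int\operatorname{sign}(u'\omega)\,\bar p(\omega)\,d\omega=\sqrt{2/\pi}\;m(u).$$
An odd integrable function on the sphere is determined by its integrals over hemispheres [see, e.g., Rubin (1999)]. Hence
$$\bar p(\omega)=\sqrt{2/\pi}\;\{\kappa(\omega)-\kappa(-\omega)\}/2,\qquad \|\bar p\|_1=\sqrt{2/\pi}.$$

For the model $N_d(0,s^2I)$, the function (3.1) is $s^{-d-1}g^0(x/s)$. Average over $s\in[1,L]$ and write $\ell=\log L$. At $F_L$ this gives
$$e^{dy}g_m(e^y\omega)=\frac1{L-1}\int_0^\ell p(y-z,\omega)\,dz,\qquad 2h(0)=\sqrt{\frac2\pi}\,\frac{\ell}{L-1}.$$
Therefore
$$\frac{\|g_m\|_1}{2h(0)}=\sqrt{\frac\pi2}\iint\Big|\frac1\ell\int_0^\ell p(y-z,\omega)\,dz\Big|\,dy\,d\omega .$$

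The double integral tends to $\|\bar p\|_1$. To see this, suppose first that $p$ vanishes for $|y|>y_0$. The inner average then equals $\bar p(\omega)/\ell$ for $y_0\le y\le\ell-y_0$, and the remaining values of $y$ contribute at most $4y_0\|p\|_1/\ell$. The general case follows by truncation, since both the double integral and $\|\bar p\|_1$ are $1$-Lipschitz functions of $p\in L^1$.

Thus $\liminf\rho(F_L)\ge2/(1+\delta)$. Let $\delta\to0$. □

PROOF OF THEOREM 4.4. *The functional.* For large $A$, put
$$a_0=A^{-2},\qquad J=[a_0,A],\qquad \theta=\frac{a_0}{4A}.$$
Let $\chi$ be a smooth odd function such that, on $(0,\infty)$, we have $0\le\chi\le1$, $\chi=0$ off $J$, and $\chi=1$ on $[2a_0,A/2]$. Define
$$\tau=\frac1{h(0)}\int_0^\infty(1-\chi)(-h')\,dz\le\frac{h(0)-h(2a_0)+h(A/2)}{h(0)}.$$
Since $h$ is smooth and even with Gaussian decay, $\tau=O(A^{-4})$, whereas $\theta=A^{-3}/4$. Fix $A$ so that $\theta>2\tau$. Integration by parts gives $\int\chi'h=(1-\tau)/b$.

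For a univariate distribution $P$, let $M=\mathrm{Med}(P)$ and $S=\mathrm{MAD}(P)/\mathrm{MAD}(H)$. With $0<\eta<1/2$ to be chosen, define
$$\mu(P)=M+\frac{2\eta bS}{1-2\eta\tau}\int\chi\Big(\frac{z-M}{S}\Big)\,dP(z), \tag{A.4}$$
and put $\mu(P)=M$ if $S=0$. This functional is equivariant. We may use $S$ as the scale, since a constant factor does not change the projection median.

*An upper bound for $\mu$.* Let $P=H(\varepsilon,G)$. Uniformly in $G$, we have $M=O(\varepsilon)$ and $S=1+O(\varepsilon)$. The integral of $\chi((z-M)/S)$ against $H$ is smooth in $(M,S)$ and vanishes when $M=0$. It therefore equals $-M(1-\tau)/b+O(\varepsilon^2)$. The integral against $G$ is $\int\chi\,dG+O(\varepsilon)$. Hence
$$\mu(P)=\frac{(1-2\eta)M+2\eta b\varepsilon\int\chi\,dG}{1-2\eta\tau}+O(\varepsilon^2).$$

Let $\psi_0(z)=1$ for $z\ge-a_0/4$ and $\psi_0(z)=-1$ otherwise. For small $\varepsilon$ we have $M\ge-a_0/4$. The inequality $P[M,\infty)\ge1/2$ then gives
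$$(1-\varepsilon)\{H(M)-\tfrac12\}\le\tfrac{\varepsilon}{2}\int\psi_0\,dG,$$
so that $M\le\varepsilon b\int\psi_0\,dG+O(\varepsilon^2)$. Consequently
$$\mu(P)\le\frac{\varepsilon b}{1-2\eta\tau}\int\psi\,dG+C\varepsilon^2,\qquad \psi=(1-2\eta)\psi_0+2\eta\chi. \tag{A.5}$$
The function $\psi$ satisfies
$$\psi\le1\ \text{ everywhere},\qquad \psi\le1-2\eta\ \text{ off }J,\qquad \psi\le-(1-2\eta)\ \text{ on }(-\infty,-a_0/4). \tag{A.6}$$

*A consequence of minimality.* Let $Q=F(\varepsilon,G)$, and write $\mu_u=\mu(Q_u)$ and $\sigma_u=S(Q_u)=1+O(\varepsilon)$. Let $T=te$ be a projection median, where $t>0$ and $e$ is now a unit vector depending on $Q$. Since $\mu_{-u}=-\mu_u$ and $\sigma_{-u}=\sigma_u$,
$$\lambda:=\mathcal O(T,Q)=\sup_v\frac{\mu_v-v'T}{\sigma_v}\le\mathcal O(0,Q)\le C\varepsilon .$$
The supremum is unchanged when restricted to $v'e\ge-\varepsilon$. Otherwise a small move of $T$ in the direction $-e$ would decrease the outlyingness.

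Choose $v$ with $v'e\ge-\varepsilon$ that attains $\lambda$ to within $\varepsilon^2$. Then $\mu_v-t\,v'e\ge\lambda-C\varepsilon^2$. For every $u$ we also have $t\,u'e-\mu_u\le\lambda+C\varepsilon^2$. Thus
$$t\,(u'e+v'e)\le\mu_u+\mu_v+C\varepsilon^2\qquad\text{for all }u. \tag{A.7}$$

*Case* 1: $v'e\ge\theta$. Taking $u=e$ in (A.7) and using (A.5), we get
$$t\le\frac{2\varepsilon b}{(1-2\eta\tau)(1+\theta)}+C\varepsilon^2 .$$

*Case* 2: $-\varepsilon\le v'e<\theta$. Write $v=(v'e)e+c_0v_0$, where $v_0\perp e$ is a unit vector and $0<c_0\le1$. Put $u_0=\theta e-\sqrt{1-\theta^2}\,v_0$. If $e'x\in J$ and $v'x\in J$, then $v_0'x\ge a_0-\theta A=3a_0/4$, and so
$$u_0'x\le\frac{a_0}4-\frac{3a_0}4\sqrt{1-\theta^2}<-\frac{a_0}4 .$$
It follows that, for every $x\in\mathbb R^d$,
$$\psi(v'x)+(1-\eta)\psi(e'x)+\eta\psi(u_0'x)\le2(1-\eta+\eta^2).$$
Indeed, if both $e'x$ and $v'x$ lie in $J$, apply the third bound in (A.6) to the last term. Otherwise apply the second bound to one of the first two terms.

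Now average (A.7) over $u=e$ and $u=u_0$, with weights $1-\eta$ and $\eta$, and use (A.5). This gives
$$t\le\frac{2\varepsilon b\,(1-\eta+\eta^2)}{(1-2\eta\tau)(1-\eta+\eta\theta)}+C\varepsilon^2 .$$

Combining the two cases,
$$\frac{\gamma(\mathrm{PM}_{\mu,\mathrm{MAD}},F)}{b}\le\frac2{1-2\eta\tau}\max\Big\{\frac1{1+\theta},\ \frac{1-\eta+\eta^2}{1-\eta+\eta\theta}\Big\}.$$
As $\eta\to0$, the right-hand side is $2\{1-\eta(\theta-2\tau)+O(\eta^2)\}$, which is less than $2$ for small $\eta$. None of the choices involves $d$. □

PROOF OF THEOREM 5.1. For $Q=F(\varepsilon,G)$, the projection $Q_u$, rescaled by $1/a(u)$, is an $\varepsilon$-contamination of $H$. By (2.1), we may take $\sigma_+/\sigma_-=1+o(1)$ in Lemma A.1, uniformly in $G$. With $\theta=0$ and $\beta=B(\varepsilon;\mu,H)$, that lemma gives the upper bound.

The stable density $h$ is smooth and positive. It is of exact order $|z|^{-1-\alpha}$ at infinity, and $h''(z)=O(|z|^{-3-\alpha})$ [Zolotarev (1986)]. Hence
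$$C_\alpha=\max\Big\{h(0),\ \sup_{|z-z'|\le1}\frac{|h''(z')|}{h(z)}\Big\}<\infty .$$
Put $\eta=1/(4C_\alpha\gamma_\mu)$. Since $\gamma_\mu\ge1/(2h(0))$, we have $\eta\le1$.

Choose $x_0\in K$ with $\|x_0\|=R$, and let $G$ be the distribution of $X+\eta x_0$, where $X\sim F$. The rescaled projection of $Q=F(\varepsilon,G)$ on $u$ has density
$$(1-\varepsilon)h(z)+\varepsilon h(z-y),\qquad y=\eta\,u'x_0/a(u)\in[-\eta,\eta].$$
By the error formula for linear interpolation, this density is at least $(1-C_\alpha\varepsilon\eta^2)\,h(z-\varepsilon y)$. The rescaled projection is therefore a $C_\alpha\varepsilon\eta^2$-contamination of $H$ shifted by $\varepsilon y$. By equivariance,
$$|\mu(Q_u)-\varepsilon\eta\,u'x_0|\le a(u)\,B(C_\alpha\varepsilon\eta^2;\mu,H)\qquad\text{for all }u.$$
Lemma A.1 with $\theta=\varepsilon\eta x_0$ now gives
$$\|\mathrm{PM}_{\mu,\sigma}(Q)\|\ge R\{\varepsilon\eta-(2+o(1))B(C_\alpha\varepsilon\eta^2;\mu,H)\}.$$
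After division by $\varepsilon$, the lower limit of the right-hand side is at least
$$R(\eta-2C_\alpha\gamma_\mu\eta^2)=\frac{R}{8C_\alpha\gamma_\mu}.\qquad\square$$
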